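# Weak communities and expensive lunches: the exact inverse of modularity maximization for equal-sized groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peixoto and Kirkley observed that a community detection method defines a generative model: given a partition, draw a random network on which the method returns it. They left the description of this exact inverse open and studied a Gibbs ensemble in its place. We analyze the exact inverse of modularity maximization. Take $B$ equal groups on $N$ nodes, with $2\le B\le c\sqrt N$, and an Erdős–Rényi network of mean degree $d$, with $C\ln^2B\le d\le N/2$. We prove that the partition is optimal with probability $\exp[-\Theta(N\sqrt d\ln(1+B/\sqrt d))]$. Conditioned on this event, the modularity is $\Theta(1/\sqrt d)$, which is the scale of the detectability threshold. When all networks have equal weight, the cost of a partition jumps from order $N^{3/2}$ to order $N^2$ within a constant factor of $B=\sqrt N$. From there up to $B=cN^{3/4}$, the entropy of the model is $N^3/B^2$ up to logarithmic factors. Finally, for fixed $B$ and large $d$, every block-model code, including the nested and degree-corrected ones, wastes $\Omega(N)$ nats on the exact inverse, and this order is attained. The logarithmic "cheap lunch" reported for the Gibbs ensemble therefore does not extend to it.

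## I. Introduction

A community detection method maps networks to partitions. One way to learn what it assumes is to run the map backwards. Peixoto and Kirkley [1] proposed fixing a partition $\boldsymbol b$ and sampling uniformly from the $Z(\boldsymbol b)$ networks that the method sends to $\boldsymbol b$. This *exact implicit model* depends only on the outputs of the method.

They identified the characterization of this model as an outstanding problem, and proceeded with a more tractable one, in which network and partition are drawn with weight $e^{\beta Q}$ for a quality function $Q$. For modularity [2] they reached two conclusions about this Gibbs ensemble. Its structured samples have strong communities, far above the detectability threshold. Also, in their simulations, the nested stochastic block model (NSBM) encodes these samples with an overhead of only $O(\ln N)$, which they call a cheap lunch. Here we ask whether these conclusions can be strengthened to the exact model, and prove that neither can.

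Earlier work on modularity does not determine $Z(\boldsymbol b)$. Random networks of mean degree $d$ have spurious partitions [3], with maximum modularity of order $1/\sqrt d$ [4,5], and the score of a fixed partition has been studied combinatorially [6]. These results concern the score, whereas we need the location of the optimum. In block models with fixed $B$ and a fixed ratio of edge probabilities, the optimum approaches the planted partition as the degree grows [7,8]. We need it to equal that partition, at a much weaker signal and for growing $B$. The closest precedent is the regular two-group model of Brito *et al.* [9], where fixing every internal and external degree permits exact recovery at a signal of order $\sqrt d$. We use one-sided constraints on the nodes instead, because these cost only $O(N)$ nats at every density. To our knowledge, matching bounds for the exact model were not known for any $B$.

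The remainder is organized as follows. Section II treats large groups and the resulting description length. Section III shows how the model collapses for small groups. Section IV gives the lower bound for block-model codes, and Sec. V discusses what remains open. The longer proofs are in the appendices.

## II. The exact implicit model

Let $A$ be a simple graph on $V=\{1,\dots,N\}$ with $E$ edges and degree vector $k$. Partitions are unlabelled. For a matrix $X$, write
$$X(S,T)=\sum_{i\in S,\,j\in T}X_{ij},\qquad X[\boldsymbol b]=\sum_{S\in\boldsymbol b}X(S,S),$$
and for a vector write $x(S)=\sum_{i\in S}x_i$. Modularity is
$$Q(A,\boldsymbol b)=\frac{M[\boldsymbol b]}{2E},\qquad M=A-\frac{kk^{\top}}{2E},$$
with $M=0$ and $Q=0$ if $E=0$.

Let $\mathcal F(\boldsymbol b)$ be the set of networks on which maximizing $Q$ over all partitions returns $\boldsymbol b$, and let $Z(\boldsymbol b)=|\mathcal F(\boldsymbol b)|$. Ties may be broken by any fixed rule.

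Let $P_p$ be the Erdős–Rényi law with edge probability $p\le1/2$, and put $d=pN$. The exact implicit model and the *cost* of $\boldsymbol b$ are
$$P_p(A|\boldsymbol b)=P_p\big(A\mid\mathcal F(\boldsymbol b)\big),\qquad \Delta_p(\boldsymbol b)=-\ln P_p(\mathcal F(\boldsymbol b)).$$
For $p=1/2$ this is Eq. (2) of Ref. [1], and $\Delta_{1/2}=\binom N2\ln2-\ln Z$. Smaller $p$ gives sparse versions through a weight that does not involve the partition.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. If $X$ is a sum of independent Bernoulli variables with mean at most $\mu$, the Chernoff bounds give
$$\Pr(X-\mathbb EX\ge\lambda)\le e^{-\frac\lambda2\ln(1+\lambda/\mu)},\qquad \Pr(X-\mathbb EX\le-\lambda)\le e^{-\lambda^2/2\mu}.\tag{1}$$
A hypergeometric variable is distributed as such a sum [10]. We also use $\ln(1+tx)\ge t\ln(1+x)$ for $0\le t\le1$ and $x\ge0$.

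### A. Cost and typical instances

Let $E_{\rm in}$ be the number of edges inside groups, and define
$$\psi=\sqrt d\,\ln\big(1+B/\sqrt d\big).$$
For $d\ge1$ and $B\ge2$ we have $1\le\ln(1+B)\le\psi\le B$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\boldsymbol b$ have $B$ groups of equal size, where*
$$2\le B\le\sqrt N/C_0,\qquad C_0\ln^2B\le d\le N/2.\tag{2}$$
*Then*
$$cN\psi\le\Delta_p(\boldsymbol b)\le CN\psi .$$
*Moreover, with probability at least $1-e^{-N}$ under $P_p(\cdot|\boldsymbol b)$, we have $Nd/4\le E\le Nd$ and*
$$\frac c{\sqrt d}\le Q(A,\boldsymbol b)\le\frac{E_{\rm in}}E-\frac1B\le\frac C{\sqrt d}.\tag{3}$$

The proof has two ingredients. The first says that spurious partitions are very expensive to suppress. The concentration bound of Ref. [4] gives only $e^{-cN}$ for this event, which would not suffice.

**Lemma 1** (Appendix A). *There is an absolute $c_1>0$ such that, for $C\le d\le N/2$,*
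$$P_p\Big(\max_{\boldsymbol b'}M[\boldsymbol b']<c_1N\sqrt d\Big)\le e^{-cNd}.$$

The second says that outscoring all of them is comparatively cheap.

**Lemma 2** (Appendices B and C). *There is an absolute $C_1$ such that, under (2) with any sufficiently large $C_0$, the partition $\boldsymbol b$ is the unique maximizer with $P_p$-probability at least $e^{-C_1N\psi}$.*

*Proof of Theorem 1.* By Cauchy–Schwarz,
$$M[\boldsymbol b]\le\Lambda:=2E_{\rm in}-\frac{2E}B=2\Big(1-\frac1B\Big)E_{\rm in}-\frac2B(E-E_{\rm in}).$$
Under $P_p$ we have $\mathbb E\Lambda=-d(1-1/B)<0$. Thus $\Lambda\ge sN\sqrt d$ requires either that $E_{\rm in}$ exceeds its mean by $sN\sqrt d/4$, or that $E-E_{\rm in}$ falls below its mean by $sBN\sqrt d/4$. These means are at most $Nd/2B$ and $Nd/2$, so (1) gives
$$P_p(\Lambda\ge sN\sqrt d)\le2e^{-\min(s,s^2)N\psi/16}.\tag{4}$$
Condition (2) implies $\psi\le2d/\sqrt{C_0}$. Lemma 1 and (4) with $s=c_1$ therefore give
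$$P_p(\mathcal F(\boldsymbol b))\le e^{-cNd}+2e^{-cN\psi},$$
which is the lower bound on $\Delta_p$. Lemma 2 is the upper bound.

Now consider three events: the event of Lemma 1, the event $E\notin[Nd/4,Nd]$, and the event in (4) with a large constant $s$. For $C_0$ large, their union has $P_p$-probability at most $e^{-(C_1+1)N\psi}$. By Lemma 2, its conditional probability is at most $e^{-N}$. Every network of $\mathcal F(\boldsymbol b)$ outside this union satisfies (3). ∎

The planted partition model has its Kesten–Stigum detectability threshold [11] at
$$\frac{E_{\rm in}}E-\frac1B=\frac{1-1/B}{\sqrt d}.$$
Equation (3) places the exact model within a constant factor of this value, uniformly in $B$. Among the networks on which modularity returns $\boldsymbol b$, those with much stronger communities are exponentially rare.

### B. The description length

Let $\Sigma_{\rm ER}=\ln\binom{N(N-1)/2}{E}$, so that $-\ln P_p(A)\ge\Sigma_{\rm ER}$. Under (2), for every prior on partitions and every $A\in\mathcal F(\boldsymbol b)$,
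$$-\ln\big[P_p(A|\boldsymbol b)P(\boldsymbol b)\big]\ \ge\ -\ln P_p(A)-\Delta_p(\boldsymbol b)\ \ge\ \Sigma_{\rm ER}-CBN .$$
The exact model thus saves at most $O(B)$ nats per node, however clear the communities are. For comparison, when $B$ and a positive excess $E_{\rm in}/E-1/B$ are fixed and the mean degree is large, a block model saves a constant number of nats per edge.

## III. Small groups

A group of $n$ nodes can give each member at most $n$ internal neighbours, while spurious partitions gain order $\sqrt d$ per node. When $n\ll\sqrt d$, a prescribed partition can win only if the whole network is far from random.

**Theorem 2.** *Let $N\ge2$, and let $\boldsymbol b$ be any partition whose groups have at most $n$ nodes.*

1. *If $Cn^2\le d\le N/2$, then $\Delta_p(\boldsymbol b)\ge cNd$.*
2. *In all cases, $\ln Z(\boldsymbol b)\le CNn^2\ln^5N$.*
3. *If every group has exactly $n$ nodes and $CN^{1/4}\le n\le c\sqrt N$, then $\ln Z(\boldsymbol b)\ge cNn^2\ln(N/n^2)$.*

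Part 1 follows from Lemma 1, because $M[\boldsymbol b]\le Nn$. Part 3 is proved in Appendix C. Part 2 is proved in Appendix D, by turning the optimality of $\boldsymbol b$ into a short code for the network.

For the uniform model of Ref. [1] and equal groups, we obtain the following picture.

| Number of groups | $\ln Z(\boldsymbol b)$ |
|---|---|
| $2\le B\le c\sqrt N$ | $\binom N2\ln2-\Theta(NB)$ |
| $B\ge C\sqrt N$ | at most $\binom N2\ln2-cN^2$ |
| $C\sqrt N\le B\le cN^{3/4}$ | $N^3/B^2$, up to a factor $O(\ln^5N)$ |

The collapse at $B\asymp\sqrt N$ is distinct from the resolution limit $B\approx\sqrt{2E}$ [12], which for a uniformly random network is of order $N$.

## IV. Expensive lunches

Call $P'$ a *block-model code* for $\boldsymbol b$ if $P'(A)\ge0$, $\sum_AP'(A)\le1$, and $P'(A)$ depends only on the degrees and on the edge counts $e_{rs}$ within and between groups. Conditioned on $\boldsymbol b$, this covers the SBM, the NSBM and their degree-corrected versions [13], with arbitrary priors. It also covers the Gibbs ensembles of modularity and Infomap in Ref. [1].

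**Theorem 3.** *For each $B\ge2$ there are $c_B,d_B>0$ such that, if $\boldsymbol b$ has $B$ equal groups and $d_B\le d\le N/2$, then*
$$c_BN\ \le\ \inf_{P'}D_{\rm KL}\big(P_p(\cdot|\boldsymbol b)\,\|\,P'\big)\ \le\ CBN,$$
*where the infimum is over all block-model codes.*

By the chain rule, the lower bound persists when $\boldsymbol b$ is drawn from any prior on such partitions and encoded together with $A$.

*Proof.* The choice $P'=P_p$ has divergence $\Delta_p(\boldsymbol b)\le C_1BN$, which is the upper bound.

For the lower bound we reshuffle neighbourhoods as in the curveball algorithm [14]. Let $V_1$ be a group and $n=|V_1|$. Fix $\ell=\lfloor n/4\rfloor$ disjoint couples $(i,i')$ in $V_1$, with union $Y$. Let $O_i$ be the set of nodes outside $Y$ adjacent to exactly one of $i,i'$. Two networks are *equivalent* if they differ only in how each $O_i$ is shared between $i$ and $i'$, with the sizes of the shares unchanged.

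Equivalent networks have the same degrees and edge counts, so $P'$ is constant on each equivalence class $\mathcal K$. The chain rule gives
$$D_{\rm KL}\ge\sum_{\mathcal K}P_p(\mathcal K|\boldsymbol b)\,\ln\frac{|\mathcal K|}{|\mathcal K\cap\mathcal F(\boldsymbol b)|}.\tag{5}$$

Call a couple *regular* if each of the following six quantities is within $K\sqrt d$ of its $P_p$-mean:

- $k_i$ and $A(i,V_1)$;
- the numbers of nodes of $O_i\cap V_1$ adjacent to $i$ and to $i'$;
- the numbers of nodes of $O_i\setminus V_1$ adjacent to $i$ and to $i'$.

By Chebyshev's inequality, a couple is irregular with probability at most $6/K^2$. Each edge variable affects at most two couples. In this situation Finner's inequality [15] bounds the probability of an intersection by the product of the square roots of the probabilities. Hence at least half of the couples are irregular with probability at most $2^\ell(6/K^2)^{\ell/4}$.

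By (1), for $d\ge K^2$ we also have $E\ge Nd/4$ and $k(V_1)/2E\ge1/B-K/\sqrt d$, except with probability $Ce^{-cK^2N}$. Call $A$ *typical* if it satisfies these two inequalities and at least half of its couples are regular. Since $\Delta_p\le C_1BN$, a large $K=K(B)$ makes $A$ typical with $P_p(\cdot|\boldsymbol b)$-probability at least $1/2$.

Fix a typical $A$ and draw $A'$ uniformly from its class. The variables $X_i=A'(i,O_i\cap V_1)$ are independent and hypergeometric. For a regular couple and $d\ge d_B$, regularity gives
$$\operatorname{Var}X_i\ge cd/B,\qquad A'(i,V_1)=d/B+X_i-\mathbb EX_i+O(K\sqrt d).$$
If $A'\in\mathcal F(\boldsymbol b)$, then making $i$ a singleton cannot increase modularity, so
$$A'(i,V_1)\ge\frac{k_i\,(k(V_1)-k_i)}{2E}\ge\frac dB-O(K\sqrt d).$$
This requires $X_i-\mathbb EX_i\ge-CK\sqrt d$. By the Berry–Esseen theorem, that inequality fails with probability at least some $\eta_B>0$ once $d_B$ is large. Therefore at most a fraction $(1-\eta_B)^{\ell/2}$ of the class lies in $\mathcal F(\boldsymbol b)$, and (5) gives $D_{\rm KL}\ge\eta_B\ell/4$. ∎

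## V. Discussion

Reference [1] attaches two generative models to modularity maximization, and the properties reported for the Gibbs ensemble fail for the exact inverse. Under (2), the exact inverse has communities only as strong, up to a constant, as the spurious ones of a random network. Yet every node must be correctly placed. For fixed $B$ and large $d$ this constraint carries $\Theta(N)$ nats, which no code based on edge counts and degrees can recover. Our results do not bear on the empirical comparisons of Ref. [1]. They show that its conclusions about implicit biases and cheap lunches depend on which of the two models is used.

Several questions remain open. We determine orders of magnitude and not constants, so we do not know on which side of the detectability threshold typical instances lie. Theorem 2 leaves a logarithmic gap and has no lower bound for $n\ll N^{1/4}$. Our constructions use equal groups and the standard resolution parameter. All results concern exact maximization, and a heuristic optimizer would define a different inverse.

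## Appendix A: Spurious partitions are hard to suppress

We first show that every graph satisfies
$$\max_{\boldsymbol b'}M[\boldsymbol b']\ge\frac{\|A\|_*}{2\pi}-2N,\tag{A1}$$
where $\|\cdot\|_*$ is the sum of the absolute eigenvalues. This is a modularity analogue of a MaxCut bound of Balla, Hambardzumyan and Tomon [16]. We prove it by hyperplane rounding [17].

Assume $E>0$. Let $\Pi$ project onto the positive eigenspace of $A$, so that $\langle A,\Pi\rangle=\|A\|_*/2$. The matrix $X=\Pi+\operatorname{Diag}(1-\Pi_{ii})$ has unit diagonal and satisfies $0\preceq X\preceq2I$. Let $x$ be the vector of signs of a centred Gaussian with covariance $X$. Then $G=\mathbb Exx^\top$ has entries $\frac2\pi\arcsin X_{ij}$.

Thus $G$ is a convex combination of odd entrywise powers of $X$. Each such power is $\preceq2I$, by the Schur product theorem applied to $2I-X$ and an even entrywise power of $X$. Hence $k^\top Gk/2E\le2N$. Since $|\arcsin z-z|\le z^2$ and $\sum_{ij}\Pi_{ij}^2\le N$, we also have $\langle A,G\rangle\ge\|A\|_*/\pi-N$. Because $M\mathbf 1=0$, the partition by signs has $M[\boldsymbol b']=x^\top Mx/2$. Taking expectations proves (A1).

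Now draw $A$ from $P_p$ and put $Y=A-\mathbb EA$. We have $\operatorname{tr}Y^2\ge E/2$ and $\mathbb E\operatorname{tr}Y^4\le3Nd^2$. With probability greater than $1/2$, both $E\ge Nd/4$ and $\operatorname{tr}Y^4\le12Nd^2$ hold. In that case Hölder's inequality gives
$$\|Y\|_*\ge\frac{(\operatorname{tr}Y^2)^{3/2}}{(\operatorname{tr}Y^4)^{1/2}}\ge cN\sqrt d .$$

Talagrand's inequality [18] states that a convex $\sigma$-Lipschitz function of independent variables in $[0,1]$ deviates from its median by $t$ with probability at most $4e^{-ct^2/\sigma^2}$. It applies to $\|Y\|_*$ with $\sigma^2=2N$. So $\|Y\|_*$ exceeds half its median except with probability $e^{-cNd}$. Finally $\|A\|_*\ge\|Y\|_*-2d$, and (A1) proves Lemma 1. ∎

## Appendix B: A certificate of optimality

Let $\boldsymbol b$ have groups $V_1,\dots,V_B$ of size $n$, with $B\ge2$. Let $J$ be the all-ones matrix. Let $D_{ij}=1$ if $i$ and $j$ share a group (including $i=j$), and $D_{ij}=0$ otherwise. Take $\theta>0$ and $a=256\theta$ with $2a\le d$, and set
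$$W=A-\frac dNJ-\frac anD.$$
Below, $U$ is a union of groups and $u=|U|/N$.

**Lemma 3.** *Suppose that the one-sided conditions*

- (a) $W(i,V_r)\ge-\theta$ for $i\in V_r$, and $W(i,V_r)\le\theta$ for $i\notin V_r$,
- (b) $W(V_r,V_{r'})\le\theta n^2/N$ for $r\ne r'$,

*hold, and that for all $T,T'\subseteq V$, all nonempty $U$ and all $r$,*

- (c) $|W(T,T')|\le\theta(|T|+|T'|)$,
- (d) $|W(T,U)|\le\theta(|T|+u^2N)$,
- (e) $|W(T,V)|\le\theta(|T|+u^2N)/u$,
- (f) $|W(V,V_r)|\le\theta n$.

*Then $\boldsymbol b$ is the unique maximizer of $Q$.*

*Proof.* Put $w=W\mathbf1$, $\bar w=w(V)/N$ and $v=w-\bar w\mathbf1$. Then $k=(d+a)\mathbf1+w$. By (f), $|\bar w|\le\theta$ and $2E\ge dN$. Direct expansion gives $M=M_0+R$, where
$$M_0=\frac anD-\frac aNJ,\qquad R=W-\frac{w\mathbf1^\top+\mathbf1w^\top}N+\frac{\bar w}NJ-\frac{vv^\top}{2E}.$$
Let $\nu(U)=k(U)/2E$. By (f),
$$\nu(U)\le2u,\qquad|\nu(V_r)-\nu(V_{r'})|\le\frac{2\theta}{Bd}.\tag{B1}$$
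Summing a row of $R$ gives $R(i,U)=W(i,U)-v_i\nu(U)-w(U)/N$. Consequently
$$\big|R(i,U)-W(i,U)+w_i\nu(U)\big|\le2\theta,\qquad R(V_r,V_{r'})\le\frac{6\theta n^2}N\quad(r\ne r').\tag{B2}$$

*Describing a competitor.* Let $\boldsymbol b'\ne\boldsymbol b$. Assign each group to the class of $\boldsymbol b'$ containing more than half of it. If there is no such class, assign the group to a new empty class of its own. Let $U_S$ be the union of the $j_S$ groups assigned to the class $S$.

Let $X=\bigcup_S(S\setminus U_S)$ be the set of displaced nodes, and put
$$\kappa=\frac{n^2}N\sum_Sj_S(j_S-1).$$
Since $\boldsymbol b'\neq\boldsymbol b$, we have $|X|+\kappa>0$. The vectors $t_S=\mathbf1_S-\mathbf1_{U_S}$ have supports of sizes $\tau_S$, with $\sum_S\tau_S=2|X|$.

*Signal.* A displaced node is separated from at least $n/2$ members of its group. Two groups assigned to one class have at least $n^2/4$ of the pairs between them joined. Hence
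$$M_0[\boldsymbol b]-M_0[\boldsymbol b']\ge\frac a4(|X|+\kappa)=64\theta(|X|+\kappa).\tag{B3}$$

*Noise.* For $i\in X$, let $U_i^+=U_S$ for the class $S$ containing $i$, and let $U_i^-$ be the set $U_{S'}$ containing $i$. Then
$$R[\boldsymbol b']-R[\boldsymbol b]=\sum_S\ \sum_{\substack{r\ne r'\\V_r,V_{r'}\subseteq U_S}}R(V_r,V_{r'})+\sum_St_S^\top Rt_S+2\sum_{i\in X}\big[R(i,U_i^+)-R(i,U_i^-)\big].$$
The first sum is at most $6\theta\kappa$ by (B2). By (c), $t_S^\top Wt_S\le4\theta\tau_S$ and $|w\cdot t_S|\le3\theta N$. Thus $t_S^\top Rt_S\le11\theta\tau_S$, and the second sum is at most $22\theta|X|$. By (B2), each bracket in the third sum is at most $z_i+4\theta$, where
$$z_i=W(i,U_i^+)-W(i,U_i^-)+\delta_iw_i,\qquad\delta_i=\nu(U_i^-)-\nu(U_i^+).$$

Call $U_S$ *large* if $j_S\ge2$. Suppose first that neither of $U_i^\pm$ is large, so $U_i^-$ is the group $V_r$ of $i$. Put $w_i'=w_i-W(i,V_r)$, which lies in $[-d,B\theta]$ by (a). Then
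$$z_i=W(i,U_i^+)-(1-\delta_i)W(i,V_r)+\delta_iw_i'\le\theta+2\theta+2\theta.$$
For the last term we used (B1): $0\le\delta_i\le2/B$ if $U_i^+$ is empty, and $|\delta_i|\le2\theta/(Bd)$ otherwise.

For the other displaced nodes, a $W$-term of $z_i$ belonging to a set that is not large is at most $\theta$, by (a). Also $|\delta_i|\le2u$, where $u$ refers to the larger of $U_i^\pm$. The remaining terms belonging to a large set $U_S$ therefore total at most
$$t_S^\top W\mathbf1_{U_S}+2u_S\sum_{i\in\operatorname{supp}t_S}|w_i|\le3\theta(\tau_S+2u_S^2N).$$
Here we applied (d) and (e) after splitting the support by the signs of $t_S$ and $w$, respectively. The sum of $u_S^2N$ over large sets is at most $2\kappa$, so $\sum_iz_i\le11\theta|X|+12\theta\kappa$.

Altogether $R[\boldsymbol b']-R[\boldsymbol b]\le52\theta|X|+30\theta\kappa$, which is strictly less than the right side of (B3). ∎

## Appendix C: Counting certified networks

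### 1. Proof of Lemma 2

Take $\theta=L\sqrt d$ for a large absolute constant $L$, and then take $C_0$ large in terms of $L$. By (2),
$$2a\le d,\qquad a/n\le1/4,\qquad B\le n,\qquad\sqrt d\ge\max(1,\ln B).$$
Let $P^*$ place edges independently, with probability $p^*=p+a/n$ inside groups and $p$ between them.

*The one-sided conditions.* By (1), each of the $NB$ conditions in (a) fails with probability at most
$$\max\big\{(1+B)^{-L/2},\ e^{-c\min(L^2B,\theta)}\big\}\le B^{-4}.$$
The probabilities of the conditions at any $s$ nodes therefore have product at least $e^{-s/B^2}$. Each condition in (b) fails with probability at most $e^{-L^2n^2/4N}\le1/2$.

All these events are increasing in the order that adds internal edges and deletes external ones. Harris's inequality [19] says that increasing events of a product measure are positively correlated. Their intersection $H$ thus satisfies
$$P^*(H)\ge e^{-N/B^2}\,2^{-B^2}.\tag{C1}$$

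Let $\mathcal B$ be any event, and let $H_\alpha$, $\alpha\in I$, be those conditions in (a) and (b) that share an edge variable with it. The intersection $H'$ of the other conditions is independent of $\mathcal B$, and Harris's inequality gives $P^*(H)\ge P^*(H')\prod_{I}P^*(H_\alpha)$. Hence
$$P^*(\mathcal B\mid H)\le\frac{P^*(\mathcal B)}{\prod_{\alpha\in I}P^*(H_\alpha)}.\tag{C2}$$

*A conditional tail bound.* Each of (c)–(f) has the form $|W(T,T')|\le\lambda$ with
$$\lambda\ge2|T\cap T'|,\qquad\lambda^2\ge\theta^2|T||T'|\,g/B,$$
where $g$ is the number of groups meeting $T'$. We may assume both sets are nonempty. Put $\mu_1=p|T||T'|$ and $\mu_2=(a/n)D(T,T')$. We claim that
$$P^*\big(|W(T,T')|>\lambda\mid H\big)\le8\exp\Big[\frac{|T\cup T'|}{B^2}-c\min_{m=1,2}\lambda\ln\Big(1+\frac\lambda{\mu_m}\Big)\Big].\tag{C3}$$

The diagonal of $W$ contributes at most $\lambda/2$ in absolute value. Split the other terms by whether the pair is internal or external, and by whether $i<j$ or $i>j$. This gives four centred sums of independent Bernoulli variables, and one of them must deviate by $\lambda/8$.

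- For an internal sum, use (1) and (C2). Only conditions (a) at nodes of $T\cup T'$ are involved.
- An upward deviation of an external sum is a decreasing event, so conditioning on $H$ cannot raise its probability.
- A downward deviation of an external sum also involves at most $gB$ conditions (b). Its unconditional probability is at most $e^{-\lambda^2/128\mu_1}$. Since $\lambda^2/\mu_1\ge L^2gn\ge L^2gB$, half of this exponent absorbs the factor $2^{gB}$.

This proves (C3).

*Union bounds.* Let $h(s)=s\ln(1+N/s)$. This function is increasing. For $s\le2N$ it satisfies $s\le Ch(s)$, and $\binom{2N}s\le e^{Ch(s)}$ when $s$ is an integer.

For (c), put $s=|T|+|T'|$. Then
$$\lambda/\mu_1\ge\frac N{\sqrt d\,s},\qquad\lambda/\mu_2\ge\frac{\max(1,n/s)}{256}.$$
Since $\ln(1+N/s)\le\ln B+\ln(1+n/s)$ and $\sqrt d\ge\max(1,\ln B)$, the minimum in (C3) is at least $cLh(s)$. There are at most $\binom{2N}s$ pairs $(T,T')$.

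For (d) and (e), put $s=|T|+u^2N\in[N/B^2,2N]$. Then $\lambda\ge\theta s$ and
$$\lambda\ln\Big(1+\frac\lambda{\mu_1}\Big)\ge\theta s\ln\Big(1+\frac1{\sqrt d\,u}\Big)\ge\frac L2h(s),\tag{C4}$$
using $u\le\sqrt{s/N}$. Also $\mu_2\le as$, so the other term of the minimum is at least $c\theta s\ge cLh(s)$. If $U$ has $j$ groups, then $\sigma=|T|+j\le s$, because $N\ge B^2$. There are at most $\binom{2N}\sigma$ pairs $(T,U)$ with a given $\sigma$.

In all three cases $|T\cup T'|/B^2\le s$. The total conditional failure probability of (c)–(e) is therefore at most
$$C\sum_{\sigma=1}^{2N}e^{-(cL-C)h(\sigma)}\le\frac14 .$$
For (f), we have $\mu_1,\mu_2\le dn$, so (C3) bounds the total by $8Be^{n-cL^2n}\le1/4$. With (C1), all the conditions of Lemma 3 hold with $P^*$-probability at least $e^{-N}$.

*Change of measure.* Let
$$\omega=\ln\frac{p^*(1-p)}{p(1-p^*)}\le\ln\Big(1+\frac{4aB}d\Big).$$
Nonnegativity of relative entropy gives $\ln\frac{1-p^*}{1-p}\le-p\omega$. Condition (c) gives $E_{\rm in}\le\theta N+p^*Nn/2$. On every certified network, therefore,
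$$\ln\frac{P^*(A)}{P_p(A)}\le\Big(E_{\rm in}-\frac{pN(n-1)}2\Big)\omega\le aN\omega\le CL^2N\psi .$$
The certified networks thus have $P_p$-probability at least $e^{-N-CL^2N\psi}$. ∎

### 2. Proof of Theorem 2, part 3

Fix a small absolute constant $\varepsilon$ and put
$$m=\lfloor\varepsilon n^4/N\rfloor,\qquad p=m/n^2,\qquad d=pN,\qquad a=n(1-p),\qquad\theta=a/256.$$
In the stated range of $n$, we have $m\ge1$, $\varepsilon n^2/2\le d\le\varepsilon n^2$, $p\le1/2$ and $2a\le d$. The ratio $L=\theta/\sqrt d\ge1/(512\sqrt\varepsilon)$ is as large as we wish.

Make every group a clique. Independently for each pair of groups, place exactly $m$ edges between them uniformly at random. The diagonal blocks of $W$ equal $-I$, and its other blocks sum to zero. So (b), (f) and the first half of (a) always hold.

Counts of external edges are sums of independent hypergeometric variables, so (1) applies. The second half of (a) fails somewhere with probability at most $NB(1+B)^{-L/2}$, which is small because $B\ge\sqrt N$. Each instance of (c)–(e) fails with probability at most $4e^{-c\lambda\ln(1+\lambda/\mu_1)}$. The union bound for (c) is as before.

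For (d) and (e) we may assume $T\ne\emptyset$. Write $\Psi$ for the middle expression of (C4), so that $\Psi\ge Lh(|T|)/2$. We claim also that
$$\Psi\ge\frac L2\,j\ln(1+B/j),\qquad\text{where }u=j/B.$$

- If $u\le1/d$, then $\theta s\ge2\theta u\sqrt N=2Lj\sqrt m$, and $\ln(1+1/(\sqrt d\,u))\ge\frac12\ln(1+1/u)$.
- If $u>1/d$, use $s\ge u^2N$ and the monotonicity of $x\ln(1+1/x)$ at $x=\sqrt d\,u$. This gives $\Psi\ge Ljn\,d^{-1/2}\ln(1+\sqrt d)\ge\frac L2j\ln(1+1/u)$.

There are at most $\exp[Ch(|T|)+Cj\ln(1+B/j)]$ pairs $(T,U)$ of given sizes. Averaging the two bounds on $\Psi$ completes the union bound for large $L$. At least half of the networks constructed therefore satisfy Lemma 3, and
$$\ln Z(\boldsymbol b)\ge\binom B2\ln\binom{n^2}m-\ln2\ge cNd\ln\frac1p\ge cNn^2\ln\frac N{n^2}.\qquad∎$$

## Appendix D: Encoding a network with small optimal groups

We prove part 2 of Theorem 2. We may assume that $N$ is large and $n\le N$. Let $A\in\mathcal F(\boldsymbol b)$ have $E>0$, and let $M^\circ$ be $M$ with its diagonal set to zero. Then $\boldsymbol b$ maximizes $M^\circ[\cdot]$, all entries of $M^\circ$ are at most 1, and $M^\circ(V,V)\ge0$.

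### 1. A consequence of optimality

Let $S\subseteq V$, $s=|S|$ and $q=\lceil N/s\rceil$. Colour $S$ by a uniformly random map $\pi:S\to\{1,\dots,q\}$. Define a matrix on $S$ by $M^\pi_{ij}=M^\circ_{ij}\mathbf1[\pi_i=\pi_j]$, and let
$$G(\pi)=\max_{x\in\{\pm1\}^S}x^\top M^\pi x\ge0 .$$
We claim that
$$\mathbb E\,G(\pi)\le5sn.\tag{D1}$$

The proof extends the random merging argument of Dinh and Thai [20]. Give each node of $S$ its colour and its sign in an optimal $x$. Give each remainder $V_r\setminus S$, as a whole, an independent uniform colour and sign. Let $\boldsymbol b'$ classify nodes by colour and sign, and put $\rho=\sum_rM^\circ(V_r\setminus S,V_r\setminus S)\le Nn$. Then
$$\rho+\frac{M^\circ(V,V)-\rho}{2q}+\frac{\mathbb EG}2=\mathbb EM^\circ[\boldsymbol b']\le M^\circ[\boldsymbol b]\le\rho+2sn.$$
Since $\rho/q\le sn$, this gives (D1).

Charikar and Wirth [21] proved that every symmetric matrix $X$ of order at most $N$ with zero diagonal satisfies
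$$\max\{\langle X,X'\rangle:X'\succeq0,\ X'_{ii}=1\}\le C\ln N\,\max_{x_i=\pm1}x^\top Xx .$$
Suppose $G(\pi)\le10sn$. By semidefinite duality and rounding up, there are positive integers $y_i$, $i\in S$, with
$$\operatorname{Diag}(y)-M^\pi\succeq0,\qquad\sum_iy_i\le\frac{sy_*}2,\qquad y_*=Cn\ln N.\tag{D2}$$
Call $i$ *light* if $y_i\le y_*$. At least half of the nodes of $S$ are light.

### 2. One round of the code

Suppose the receiver knows the degrees, $S$, $\pi$ and $y$. We send $A_{ij}$ for every monochromatic pair in $S$ with a light endpoint, using $O(sn^2\ln^3N)$ nats.

Order each colour class with its light nodes first. For each node $j$ in turn, let $I$ be the set of earlier light nodes of its colour, and send the column $(A_{ij})_{i\in I}$. The receiver already knows the principal submatrix $\Gamma$ of $\operatorname{Diag}(y)-M^\pi$ on $I$, and the numbers $\xi_i=k_ik_j/2E$. By (D2), the column lies in the known set
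$$\mathcal C=\big\{z\in\{0,1\}^I:\ |x\cdot(z-\xi)|^2\le y_j\,x^\top\Gamma x\ \text{ for all }x\in\mathbb R^I\big\}.$$

We bound the Vapnik–Chervonenkis dimension of $\mathcal C$ by the standard margin argument. Suppose $\mathcal C$ realizes all patterns on $I'\subseteq I$. By averaging, some sign vector $x$ supported on $I'$ has $x^\top\Gamma x\le y_*|I'|$. Two members of $\mathcal C$ equal $(1\pm x)/2$ on $I'$, and their inner products with $x$ differ by $|I'|$. Hence $|I'|\le2\sqrt{y_jy_*|I'|}$, that is, $|I'|\le4y_*y_j$.

The Sauer–Shelah lemma [22] now gives $|\mathcal C|\le(N+1)^{4y_*y_j}$. Summing $\ln|\mathcal C|$ over $j$ and using (D2) gives the stated cost. Sending $\pi$ and $y$ adds only $O(s\ln N)$.

### 3. Iteration

First send the degrees, using $O(N\ln N)$ nats. Let $F$ be the set of pairs not yet sent, and let $f(S)$ count those inside $S$. While $|F|\ge CN\ln^2N$, both parties select, by a fixed rule, a nonempty $S$ maximizing $f(S)/|S|^\alpha$, where $\alpha=1/\ln N$.

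Comparison with $V$ gives $f(S)\ge|F|/e$. Comparison with $S\setminus\{i\}$ shows that every $i\in S$ lies in at least
$$\delta=\frac{|F|}{e\,s\ln N}$$
pairs of $F$ inside $S$. The number of these that are monochromatic is binomial, with mean at least $\delta/q\ge|F|/(2eN\ln N)\ge C\ln N$. By (1), with probability greater than $1/2$ every node of $S$ lies in at least $\delta/2q$ monochromatic pairs of $F$.

By (D1) and Markov's inequality, some $\pi$ has both this property and $G(\pi)\le10sn$. The sender uses this $\pi$ for one round. The round reveals at least
$$\frac{s\delta}{8q}\ge\frac{s}{16eN\ln N}\,|F|$$
pairs of $F$. Since $\ln|F|\le2\ln N$ initially, the values of $s$ over all rounds sum to $O(N\ln^2N)$. The last $O(N\ln^2N)$ entries are sent directly.

The length of each field is determined by the earlier ones, so the code is uniquely decodable. Its total length is $O(Nn^2\ln^5N)$, which bounds $\ln Z(\boldsymbol b)$. ∎
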